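# The Privacy Cost of Negatives in Multimodal AI: A Dichotomy for Differentially Private Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive models such as CLIP compare all examples in a batch of size $b$. The generic way to make them differentially private protects the batch as a whole, which multiplies the sample complexity by $b$. We show that whether this factor is necessary depends on the function that compares the two embeddings.

For cosine similarity, we give a private learner for the exact CLIP loss with arbitrary nonlinear encoders. Its excess risk obeys the bound known for per-sample losses, for every batch size up to roughly $n\epsilon$. If a class of $e^d$ models contains one with negligible loss, the optimal sample complexity is $(d+\sqrt{bd})/\epsilon$.

We then classify all nontrivial Boolean similarity heads. Heads of finite Littlestone dimension have this same sample complexity. Every other head requires $bd/\epsilon$ samples, on instances that a non-private learner solves by memorizing one example. The rates are tight up to factors polynomial in the inverse temperature and in logarithms.

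## 1 Introduction

Contrastive Language-Image Pre-training (CLIP) (Radford et al., 2021) trains a model to pick the caption of an image out of a large batch. Large batches are difficult for differential privacy (DP). A single caption can attract the softmax weight of every image, so one record can change the whole loss.

Huang et al. (2023) responded with DP-CLIP, which clips the gradient of an entire batch. They analyzed linear encoders under a linearized loss and left nonlinear representations open. Sander et al. (2024) list private contrastive learning as an open problem.

Later methods reduce the influence of a record at a price exponential in the inverse temperature $1/\tau$. This price appears in the sensitivity bound of Kong et al. (2025) and in the residual of the stationarity bound of Li et al. (2026). To our knowledge, the optimal private risk for the CLIP loss has not been determined.

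The natural benchmark is the private Occam's razor (Kasiviswanathan et al., 2011). For any bounded per-sample loss, any class of $e^d$ models can be learned to constant accuracy from $O(d/\epsilon)$ samples. Treating each batch as one sample gives $bd/\epsilon$ for contrastive learning. We determine the correct answer.

| Similarity head | Optimal private sample complexity |
|---|---|
| Cosine similarity, in any dimension | $(d+\sqrt{bd})/\epsilon$ |
| Nontrivial Boolean head of finite Littlestone dimension | $(d+\sqrt{bd})/\epsilon$ |
| Boolean head of infinite Littlestone dimension | $bd/\epsilon$ |

The model class is finite in every row. The obstacle in the last row is that a model must recognize new captions that match too many images, and doing so reveals the training images. In the first two rows, our algorithm Cal-CLIP recognizes such captions privately. For the second row we prove a result of separate interest: every Littlestone class admits private query release with small relative error and polylogarithmic additive error, regardless of the domain size.

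Section 2 fixes the setting and Section 3 describes Cal-CLIP. Section 4 states the theorems, Section 5 discusses their limits, and the appendices contain the proofs.

## 2 Preliminaries

**Differential Privacy.** A record is an image-caption pair. Two datasets are adjacent if they differ in one record.

**Definition 2.1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(\mathcal D)\in E]\le e^\epsilon\Pr[\mathcal A(\mathcal D')\in E]+\delta$ for all adjacent $\mathcal D,\mathcal D'$ and all events $E$.

Throughout, $n\ge2$, $1/n\le\epsilon\le1$ and $0<\delta\le1/2$. Input spaces are countable, to avoid measurability questions.

Littlestone dimension characterizes which infinite classes of classifiers are privately learnable (Alon et al., 2019; Bun et al., 2020). It also yields private query release with additive error (Bousquet et al., 2020; Ghazi et al., 2021). Ghazi et al. (2025) obtain relative error on finite domains, and we use their mechanism, PREM, as a subroutine.

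**CLIP.** Let $Z_i=(X_i,Y_i)$ be i.i.d. from an unknown distribution $P$, and let $b\ge2$. For a score $s(x,y)$, define
$$
\mathcal L_b^{\to}(s)=\mathbb E\log\Big(1+\sum_{j=2}^b e^{s(X_1,Y_j)-s(X_1,Y_1)}\Big).
$$
Define $\mathcal L_b^{\leftarrow}$ by exchanging the modalities. The risk $\mathcal L_b=\mathcal L_b^\to+\mathcal L_b^\leftarrow$ is the expected CLIP loss on a fresh batch.

A learner receives $n$ records and a class $\mathcal H$ of at most $e^d$ scores, where $d\ge1$. It may output any score. We compare it with $\mathcal L^*=\min_{s\in\mathcal H}\mathcal L_b(s)$.

**Similarity Heads.** Fix a temperature $\tau\le1$. A *cosine score* is $\langle f(x),g(y)\rangle/\tau$, where $f,g$ are arbitrary maps to unit vectors of any dimension.

A *Boolean head* is a function $R:\mathcal U\times\mathcal U'\to\{0,1\}$. An *$R$-score with $p$ heads* is
$$
s(x,y)=\Psi\big(R(f_1(x),g_1(y)),\dots,R(f_p(x),g_p(y))\big),
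$$
with arbitrary encoders $f_l,g_l$ and an arbitrary $\Psi:\{0,1\}^p\to[-1/\tau,1/\tau]$.

**Definition 2.2.** A *ladder* of length $t$ consists of $a_1,\dots,a_t$ and $a_1',\dots,a_t'$ with $R(a_i,a_j')=\mathbf 1[i\le j]$. A head is *stable* if its ladders have bounded length. It is *nontrivial* if it has infinitely many distinct rows.

Stability is equivalent to finite Littlestone dimension (Lemma C.3). Equality of codes is stable, and so is orthogonality in a fixed dimension. The sign of an inner product is unstable, even in the plane.

## 3 Cal-CLIP: Private Selection and Calibration

Cal-CLIP evaluates each model as if its overly attractive captions had been down-weighted. It selects a model privately, and then learns the weights privately.

Put $k=b-1$, $m=\lfloor n/4\rfloor$, $\Lambda=90$ and $\rho=2/\tau+\log b$. Each directional loss is at most $\rho$. For a record $z=(x,y)$, write $w(z,y')=e^{s(x,y')-s(x,y)}$.

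Given anchors $Z_1,\dots,Z_m$ and a separate pool of captions $Y_1',\dots,Y_m'$, define
$$
\Phi^\to(s)=\min_{v\in[0,\infty)^m}\Big\{\sum_{i=1}^m\ell_i(v)+\Lambda\sum_{j=1}^m v_j\Big\},\qquad
\ell_i(v)=\mathbb E_J\log\Big(1+\sum_{j\in J}w(Z_i,Y_j')e^{-v_j}\Big).\tag{1}
$$
Here $J$ is a uniformly random $k$-subset of $[m]$.

For a bias function $v$ on captions, let $a(z,y)=w(z,y)e^{-v(y)}$. The *load* of $y$ is the total softmax weight that it takes from other images in a batch:
$$
c_v(y)=k\,\mathbb E\,\frac{a(Z_1,y)}{1+a(Z_1,y)+\sum_{j=3}^b a(Z_1,Y_j)}.\tag{2}
$$

**Definition 3.1.** A function $v$ with values in $[0,\rho]$ is *calibrated* for $s$ if, outside a set of captions of probability at most $n^{-2}$, we have $c_v(y)\le11$, and also $c_v(y)\ge1$ whenever $v(y)>0$.

The reverse direction is defined symmetrically.

> **Algorithm 1: Cal-CLIP**
> 1. **Split:** form four disjoint parts of $m$ records.
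> 2. **Select:** using part 1 as anchors and part 2 as the pool, draw $s_0\in\mathcal H$ with probability proportional to $\exp\{-\epsilon(\Phi^\to(s_0)+\Phi^\leftarrow(s_0))/(12\Lambda\rho)\}$.
> 3. **Calibrate:** run the procedure of Lemma A.4 for $s_0$ on parts 3 and 4, once in each direction, to obtain $v^\to$ and $v^\leftarrow$.
> 4. **Return** $\hat s(x,y)=s_0(x,y)-v^\to(y)-v^\leftarrow(x)$.

For cosine scores, $\hat s$ is still an inner product of an image embedding and a caption embedding, with two extra coordinates.

**Proposition 3.2.** Cal-CLIP is $(\epsilon,\delta)$-DP.

**Remark 3.3.** Per-item corrections are used in non-private retrieval by Bogolin et al. (2022) and Park et al. (2022), who compute them from stored training examples. Our calibration is a private variant of the damped Sinkhorn iteration of Chizat et al. (2018).

## 4 Theoretical Analysis of Cal-CLIP

### 4.1 Privacy-utility Trade-off of Cal-CLIP

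We write $C$ for sufficiently large universal constants, which $\lesssim$ hides. Constants $C_*$ are universal for cosine scores. For a stable head, they depend only on $p$ and the maximum ladder length. Let $\beta\in(0,1/2]$ be a failure probability.

**Assumption 4.1.** The class $\mathcal H$ consists of cosine scores, or of $R$-scores with $p$ heads for a stable $R$. Moreover,
$$
n\epsilon\ge b\,\Pi,\qquad \Pi=C_*\big(\rho\log(n/(\beta\delta))\big)^{C}.
$$

**Theorem 4.2** (Privacy-utility Trade-off). Under Assumption 4.1, let $d_\beta=d+\log(1/\beta)$. For every $P$, with probability at least $1-\beta$,
$$
\mathcal L_b(\hat s)-\mathcal L^*\lesssim\underbrace{\sqrt{\frac{\rho\,\mathcal L^*d_\beta}{n}}}_{\text{statistical error}}+\underbrace{\frac{\rho\,d_\beta}{n\epsilon}}_{\text{cost of privacy}}.
$$

**Proof Outline of Theorem 4.2.** Convex duality shows that (1) has sensitivity $O(\rho)$ and concentrates like a sum of independent terms. The mean of $\Phi^\to(s)/m$ is at most the risk of $s$. Up to $O(\rho/n)$, it is also at least the risk of every calibrated version of $s$. A calibrated bias is the fixed point of a contraction, and each step of the contraction needs only counting queries with relative error.

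This is the bound that the private Occam's razor gives for a per-sample loss with range $\rho$. The batch size enters it only through $\log b$, and there is no assumption on $P$.

**Remark 4.3.** The risk is $4$-Lipschitz in the supremum norm of the score. Networks with bounded parameters and Lipschitz cosine scores are therefore covered by a finite net. Then $d$ is the number of parameters times a logarithm.

### 4.2 A Dichotomy for Similarity Heads

For a family of scores, define the private minimax risk
$$
\mathfrak M=\sup_{|\mathcal H|\le e^d}\ \inf_{(\epsilon,\delta)\text{-DP learners}}\ \sup_{P:\ \mathcal L^*\le1/n}\mathbb E\,\mathcal L_b(\hat s).
$$
The first supremum ranges over input spaces and over classes in the family.

**Theorem 4.4** (Dichotomy). Suppose $\min\{d,1/\tau\}\ge C\log(nb)$, $\delta\le1/(200n)$ and $p\ge6$.

(a) For cosine scores, and for $R$-scores with any nontrivial stable $R$,
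$$
\mathfrak M=\widetilde\Theta\Big(\min\Big\{1,\ \frac d{n\epsilon}+\frac{bd}{(n\epsilon)^2}\Big\}\Big).
$$

(b) For $R$-scores with any unstable $R$,
$$
\mathfrak M=\widetilde\Theta\Big(\min\Big\{1,\ \frac{bd}{n\epsilon}\Big\}\Big).
$$

The upper bounds hide a factor $C_*(\rho\log(n/\delta))^C$, with $C_*$ universal in (b). The lower bounds hide a factor $C\log(nb)$.

Part (a) shows that the threshold $b\approx n\epsilon$ in Assumption 4.1 is sharp up to these factors. Part (b) shows that protecting whole batches is optimal for a method that must handle arbitrary scores.

The proof of (b) uses Ramsey's theorem and hence very large domains. The same lower bound also holds with short inputs.

**Theorem 4.5** (Memorization). The lower bound in Theorem 4.4(b) holds for a class on inputs of $O(n\log(nb))$ bits, whose scores use one finite-field inner product and equality tests. On the hard distributions for both lower bounds, a non-private learner that stores one training image has expected risk at most $1/n$.

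## 5 Discussion

With cosine similarity, privacy need not be paid for once per negative. With an unstable head it must be, however the learner is designed. Brown et al. (2021) proved that memorization can be necessary in supervised prediction. Here it arises for a finite model class, where the private Occam's razor would rule it out for a per-sample loss.

Our results concern sample complexity. Cal-CLIP is not a polynomial-time algorithm, the factor $\Pi$ is large, and we report no experiments. We do not prove that the statistical term is optimal when $\mathcal L^*$ is large. Efficient calibration and a classification of all real-valued heads remain open.

## References

- Alon, Livni, Malliaris, Moran. Private PAC learning implies finite Littlestone dimension. STOC 2019.
- Bogolin, Croitoru, Jin, Liu, Albanie. Cross modal retrieval with querybank normalisation. CVPR 2022.
- Bousquet, Livni, Moran. Synthetic data generators: sequential and private. NeurIPS 2020.
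- Brown, Bun, Feldman, Smith, Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC 2021.
- Bun, Livni, Moran. An equivalence between private classification and online prediction. FOCS 2020.
- Charikar. Similarity estimation techniques from rounding algorithms. STOC 2002.
- Chizat, Peyré, Schmitzer, Vialard. Scaling algorithms for unbalanced optimal transport problems. Math. Comp. 2018.
- Ding, Oporowski, Oxley, Vertigan. Unavoidable minors of large 3-connected binary matroids. JCTB 1996.
- Dwork, McSherry, Nissim, Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- Ghazi, Golowich, Kumar, Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. STOC 2021.
- Ghazi, Guzmán, Kamath, Knop, Kumar, Manurangsi, Sachdeva. PREM: Privately answering statistical queries with relative error. arXiv:2502.14809, 2025.
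- Gupta, Ligett, McSherry, Roth, Talwar. Differentially private combinatorial optimization. SODA 2010.
- Huang, Liu, Nakada, Zhang, Zhang. Safeguarding data in multimodal AI: A differentially private approach to CLIP training. arXiv:2306.08173, 2023.
- Kasiviswanathan, Lee, Nissim, Raskhodnikova, Smith. What can we learn privately? SICOMP 2011.
- Kong, Muñoz Medina, Ribero. Differentially private optimization for non-decomposable objective functions. ICLR 2025.
- Li, Gong, Lin, Wang, Xiao. Differentially private contrastive learning via bounding group-level contribution. arXiv:2604.26467, 2026.
- McDiarmid, Reed. Concentration for self-bounding functions and an inequality of Talagrand. Random Struct. Alg. 2006.
- McSherry, Talwar. Mechanism design via differential privacy. FOCS 2007.
- Park et al. Normalized contrastive learning for text-video retrieval. arXiv:2212.11790, 2022.
- Radford et al. Learning transferable visual models from natural language supervision. ICML 2021.
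- Sander et al. Differentially private representation learning via image captioning. arXiv:2403.02506, 2024.

## A Proofs of Theoretical Results

### A.1 Main Lemmas

The following lemmas are proved in Appendix B. Those stated for one direction also hold for the other.

**Lemma A.1.** Replacing one record changes $\Phi=\Phi^\to(s)$ by at most $3\Lambda\rho$. For $u\ge1$, with probability at least $1-2e^{-u}$,
$$|\Phi-\mathbb E\Phi|\lesssim\sqrt{\rho u\,\mathbb E\Phi}+\rho u.$$

**Lemma A.2.** Under Assumption 4.1, if $v$ is calibrated for a fixed $s$, then
$$\mathcal L_b^\to(s-v)-4\rho/n\le\mathbb E\Phi^\to(s)/m\le\mathcal L_b^\to(s).$$

**Lemma A.3** (Relative-error Release for Stable Classes). Let $\mathcal Q\subset\{0,1\}^{\mathcal X}$ have no ladder of length $t$. Let $\zeta\in(0,1/2)$ and $n_0\epsilon\ge1$. There is an $(\epsilon,\delta)$-DP algorithm that, given $x_1,\dots,x_{n_0}$, with probability $1-\beta$ estimates all counts $\sum_iq(x_i)$, $q\in\mathcal Q$, within a factor $1\pm\zeta$ and additive error
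$$C_t\big(\zeta^{-1}\log(n_0/(\beta\delta))\big)^C/\epsilon.$$
The constant $C_t$ depends only on $t$.

**Lemma A.4.** Under Assumption 4.1, for each $s\in\mathcal H$ there is an $(\epsilon,\delta)$-DP procedure on $m$ records whose output takes values in $[0,\rho]$ and is calibrated for $s$ with probability $1-\beta$.

### A.2 Differential Privacy of Cal-CLIP

*Proof of Proposition 3.2.* By Lemmas A.1 and C.5, selection is $\epsilon$-DP. Each calibration is $(\epsilon,\delta)$-DP given $s_0$. These three mechanisms read disjoint sets of records. ∎

### A.3 Upper Bounds

*Proof of Theorem 4.2.* Let $F=(\Phi^\to+\Phi^\leftarrow)/m$, let $\bar F(s)=\mathbb EF(s)$, and let $\xi=\rho d_\beta/n$. By Lemmas A.1, A.4 and C.5 and a union bound, the following hold with probability $1-\beta$:

- $|F(s)-\bar F(s)|\lesssim\sqrt{\bar F(s)\xi}+\xi$ for all $s\in\mathcal H$;
- $F(s_0)\le\min_{\mathcal H}F+C\xi/\epsilon$;
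- both biases are calibrated for $s_0$.

Lemma A.2 gives $\min\bar F\le\mathcal L^*$. Hence
$$\bar F(s_0)-\mathcal L^*\lesssim\sqrt{\bar F(s_0)\xi}+\sqrt{\mathcal L^*\xi}+\xi/\epsilon.$$
Solving this quadratic inequality gives $\bar F(s_0)-\mathcal L^*\lesssim\sqrt{\mathcal L^*\xi}+\xi/\epsilon$.

An image bias cancels in $\mathcal L_b^\to$, and a caption bias cancels in $\mathcal L_b^\leftarrow$. Lemma A.2 therefore gives $\mathcal L_b(\hat s)\le\bar F(s_0)+8\rho/n$. ∎

*Proof of the upper bounds in Theorem 4.4.* Every member of $\mathcal H$ has risk at most $2\rho$. Take $\beta=1/n$.

For (a), this trivial bound suffices if $n\epsilon<2\Pi$. Otherwise run Cal-CLIP with batch size $b'=\min\{b,\lfloor n\epsilon/\Pi\rfloor\}$. Since $\log(1+S+S')\le\log(1+S)+\log(1+S')$,
$$\mathcal L_{b'}\le\mathcal L_b\le\Big\lceil\frac{b-1}{b'-1}\Big\rceil\mathcal L_{b'}.$$
The output always has risk at most $4\rho$. Theorem 4.2 thus gives
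$$\mathbb E\mathcal L_b(\hat s)\lesssim\Big(1+\frac{b\Pi}{n\epsilon}\Big)\frac{\rho d}{n\epsilon}.$$

For (b), we may assume $b\le n$. Split the data into $\lfloor n/b\rfloor$ batches, and apply the exponential mechanism to the sum of their losses. The summands are independent and lie in $[0,2\rho]$. Bernstein's inequality and Lemma C.5 give expected risk $O(\rho bd/(n\epsilon))$. ∎

### A.4 Lower Bounds

Let $M$ be the least power of two above $(nb)^{C_1}$, for a large universal $C_1$. Set
$$B=\log M,\qquad N=\lceil100n\epsilon\rceil,\qquad D=\min\{\lfloor d/B\rfloor,\lfloor N/2\rfloor\}.$$
The hypotheses give $D\ge1$ and $2B\le1/\tau$. Each class below has at most $M^D\le e^d$ members. We bound the risk averaged over random secrets, so the bound holds for some fixed choice of secrets.

We use two facts repeatedly.

- **Erasure.** Replacing $h$ records by a fixed dummy changes the output law by at most $h(e^\epsilon-1+\delta)\le3\epsilon h$ in total variation.
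- **Exchangeability.** If the true caption and a negative are exchangeable given the score and the image, the negative scores at least as high with probability at least $1/2$. The loss is then at least $\log2$.

**The decoy model.** Three constructions share this form. We specify a relation $\mu(x,u)\in\{0,1\}$, a law $Q$ on pairs with $\mu=1$, and a law $Q^*$ on keys $u$. Draw secret tags $\gamma_1,\dots,\gamma_D$ independently and uniformly from $[M]$.

An image is $(x,j)$ and a caption is $(u,j',\gamma)$. There are two kinds of record.

- With probability $1-D/N$, the record is *ordinary*: $(x,u)\sim Q$, and $j,j',\gamma$ are independent and uniform on $[M]$.
- For each $i\le D$, with probability $1/N$, it is a *decoy of type $i$*: $x$ has its marginal law under $Q$, $u\sim Q^*$ independently, $j=j'$ is uniform, and $\gamma=\gamma_i$.

For $\Gamma\in[M]^D$, the score $s_\Gamma$ equals $B\mathbf 1[j=j']$ if $\gamma$ occurs in $\Gamma$. Otherwise it equals $B\mu(x,u)$.

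In each construction, an ordinary key matches an independent image with probability at most $2/M$. For the true $\Gamma$, the score matrix of a batch is then $B$ times the identity, except with probability $(bD+3b^2)/M$. Thus
$$\mathcal L^*\le\frac{2b}M+2(B+\log b)\frac{bD+3b^2}M\le\frac1n.\tag{3}$$

*Proof of the lower bound in Theorem 4.4(a).*

**Step 1: the term $d/(n\epsilon)$.** An image is $(i,j)$, with $j$ uniform on $\mathbb Z_M$. The index $i$ takes each value in $[D]$ with probability $1/N$, and is otherwise $0$. The caption is $j+\gamma_i$, where $\gamma_0=0$ and the other $\gamma_i$ are uniform secrets. The class consists of the scores $B\mathbf 1[y=j+\gamma_i]$, and $\mathcal L^*\le4b/M\le 1/n$.

Given a test index $i\ge1$, erase the training records with that index. This costs at most $3\epsilon n/N\le0.03$ and makes the output independent of $\gamma_i$. The true caption and any negative are now exchangeable. The expected risk is therefore $\gtrsim D/N$.

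**Step 2: the term $bd/(n\epsilon)^2$.** Use the decoy model with further independent uniform secrets $a_1,\dots,a_N\in[M]$. Under $Q$, choose $l\in[N]$ and $u\in[M]$ uniformly, and let $x$ be the unordered pair $\{a_l,u\}$. Under $Q^*$, the key is $a_{l'}$ for a uniform $l'$. Set $\mu(x,u)=\mathbf 1[u\in x]$.

With probability $\gtrsim\min\{1,bD/N^2\}$, the first test record is ordinary and some negative is a decoy whose $l'$ equals that record's $l$. Let the first such decoy have type $i$.

Erase all training records that use index $l$ or have type $i$. This costs at most $9\epsilon n/N\le0.09$ and makes the output independent of $(a_l,\gamma_i)$. The two captions are now independent uniform triples, and the image is symmetric in their keys. They are exchangeable, so the risk is $\gtrsim\min\{1,bD/N^2\}$.

**Step 3: realizing the scores.** Both classes use at most three equality tests. The caption encoder switches off a test by sending an unused symbol. By Lemma C.4, every nontrivial stable head implements equality or its negation on any finite set.

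For cosine scores in Step 2, embed an image as $\tau B(\mathbf 1_x,e_j)$, padded to unit norm with a new coordinate. Embed a caption as $(0,e_{j'})$ if its tag occurs in $\Gamma$, and as $(e_u,0)$ otherwise. Step 1 uses one-hot vectors in the same way. ∎

*Proof of the lower bound in Theorem 4.4(b).* We use the Ramsey reduction of Alon et al. (2019), with a Parseval estimate in place of their binary search.

**Step 1: the instance.** Arrange $9M$ points in this order: $M$ consecutive triples, $M$ left endpoints, $M$ middle points, $M$ right endpoints, and $M$ more triples.

Under $Q$, choose a middle point and a triple uniformly. Let $x$ be the unordered pair of the middle point and the center of the triple. Let $u$ be the pair of ends of the triple. Under $Q^*$, the key consists of a uniform left endpoint and a uniform right endpoint.

Set $\mu(x,u)=1$ if the interval spanned by $u$ contains a point of $x$. A decoy key thus matches every image.

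The scores $s_\Gamma$ are defined for points in any ordered set $[\Omega]$. They use four comparisons for $\mu$ and two for $j=j'$, so an unstable head realizes them. We fix a huge $\Omega$ and place the $9M$ points after the learner is chosen.

**Step 2: reduction to order types.** Consider $4n+6$ distinct points. They specify $n$ training records, a test image and two test keys. Given also all identifiers and tags, consider the probability that the learned score ranks the second test caption at least as high as the first.

Fix $\eta>0$. There are finitely many order types, identifiers and tags, independently of $\Omega$. By Ramsey's theorem, for large enough $\Omega$, every learner has a set $H\subset[\Omega]$ of any prescribed size on which this probability is within $\eta$ of a function $\bar p$ of those data alone.

**Step 3: crossing one training point.** We claim that exchanging a test point with an adjacent training point changes $\bar p$ by at most $\delta+3\eta$.

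Fix the other points, and let these two range over $3T$ consecutive elements of $H$, identified with $[3T]$. When the training point is $a$, the output defines a function $F_a:[3T]\to\{0,1\}$ that records the ranking at each position of the test point. For $T<a\le2T$, put
$$\psi_a(F)=\frac1{h_T}\sum_{i=1}^T\frac{F(a+i)-F(a-i)}i\in[-1,1],\qquad h_T=\sum_{i=1}^T\frac1i.$$
Then $\mathbb E\psi_a(F_a)$ is within $2\eta$ of the change in $\bar p$.

The classical bound $|\sum_{i\le T}\sin(i\theta)/i|\le2$ and Parseval's identity give $\sum_a\psi_a(F)^2\le48T/h_T^2$ for every such $F$. The datasets for $a$ and for $1$ are adjacent, so
$$\mathbb E|\psi_a(F_a)|\le e\,\mathbb E|\psi_a(F_1)|+\delta.$$
The average of the right side over $a$ is at most $7e/h_T+\delta$. Taking $T$ large proves the claim.

**Step 4: conclusion.** Place the instance on the first $9M$ points of $H$. With probability $\gtrsim\min\{1,bD/N\}$, the first test record is ordinary and some negative is a decoy. Condition on this, and let the first decoy have type $i$. The $4n+6$ relevant points are distinct except with probability $O(n^2/M)$.

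Move the six test points, in order, to fixed points $e_1<\dots<e_6$ of $H$ beyond the instance. This takes at most $24n$ exchanges. The image becomes $\{e_2,e_5\}$. The keys become $\{e_1,e_3\}$ and $\{e_4,e_6\}$, and an independent fair coin decides which is the true key.

After erasing the training records of type $i$, the two captions are exchangeable. In the original experiment, the decoy therefore scores at least as high with probability at least
$$\tfrac12-0.03-24n(\delta+3\eta)-2\eta-O(n^2/M).$$
This is at least $1/4$ for small $\eta$, so the risk is $\gtrsim\min\{1,bD/N\}$. ∎

*Proof of Theorem 4.5.* Use the decoy model in $\mathbb F_M^{4n+8}$, with $\mu(x,u)=\mathbf 1[\langle x,u\rangle=0]$. Let $V$ be a secret uniform subspace of dimension $2n+4$. Under $Q$, draw $x$ uniformly from $V$ and then $u$ uniformly from $x^\perp$. Let $Q^*$ be uniform on $V^\perp$.

Condition on the test event from Step 4 above, on all record types, and on the secret tags. Write $x_0$ for the test image vector, $u^*$ for the test decoy key, and $x_1,\dots,x_n$ for the training image vectors. We show that $u^*$ may be replaced by a uniform element of $x_0^\perp$.

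Consider a second way to generate these vectors. Draw the training decoy keys uniformly, and let $E$ be their common annihilator. Draw $x_0,\dots,x_n$ independently and uniformly from $E$. Draw $u^*$ uniformly from $S_n$, where $S_l=\{x_0,\dots,x_l\}^\perp$.

In both experiments, the images are linearly independent and the decoy keys are linearly independent, except with probability $O(M^{-n-3})$. Both laws are invariant under $(x,u)\mapsto(Gx,G^{-\top}u)$ for invertible $G$. Completing bases shows that this action is transitive on independent, mutually orthogonal configurations. The laws are thus within $1/M$ in total variation, and we work with the second.

Let $F(u)$ be the probability that the decoy caption, given key $u$, scores at least as high as the true caption, conditionally on the output and $x_0$. Let $\Delta_l\in[0,1]$ be the absolute difference between the averages of $F$ on $S_l$ and on $S_{l-1}$.

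Suppose first that record $l$ is erased. Given the training decoy keys, $x_l$ is then uniform on $E$ and independent of $(F,S_{l-1})$. Let $\hat F(x)$ be the Fourier coefficient of $F$ on $S_{l-1}$ at the character defined by $x$. Each character arises from at most $M^n$ vectors, and $|E|\ge M^{3n+8}$. Parseval's identity gives
$$\mathbb E|\hat F(\lambda x_l)|^2\le M^{-2n-8}\qquad(\lambda\ne0).$$
Unless $x_l$ lies in the span of its predecessors, in which case $\Delta_l=0$, we have $\Delta_l=|\sum_{\lambda\neq0}\hat F(\lambda x_l)|$. Hence $\mathbb E\Delta_l\le M^{-n-3}$.

Without the erasure, privacy gives $\mathbb E\Delta_l\le eM^{-n-3}+\delta$. Summing over $l$, the replacement of $u^*$ costs at most $n\delta+O(1/M)$. After also erasing the records of the decoy's type, the captions are exchangeable. This proves the lower bound.

Finally, in both constructions a decoy key matches every image. A non-private learner stores $x_1$, and uses $s_\Gamma$ with the test "$\gamma$ occurs in $\Gamma$" replaced by "$\mu(x_1,u)=1$". The calculation in (3) bounds its expected risk by $1/n$. ∎

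## B Proof of Lemmas

Lemmas A.2 and A.4 use the following representation of the load. Define
$$\varphi(z,\theta)=\mathbb E\big[1-e^{-\theta a(z,Y)}\big],\qquad d\omega_{z,y}=a(z,y)e^{-\theta(1+a(z,y))}\,d\theta.$$
The measure $\omega_{z,y}$ on $(0,\infty)$ has mass at most one. The identity $1/S=\int_0^\infty e^{-\theta S}d\theta$ gives
$$c_v(y)=k\,\mathbb E\,\pi(Z,y),\qquad\pi(z,y)=\int(1-\varphi(z,\theta))^{k-1}d\omega_{z,y}.\tag{4}$$

Let $\operatorname{dist}(\alpha,\alpha')=|\log(\alpha+1/k)-\log(\alpha'+1/k)|$. A uniform bound in this metric is preserved by integration against a measure of mass at most one. On $[0,1]$,
$$\operatorname{dist}\big((1-\varphi)^{k-1},(1-\varphi')^{k-1}\big)\le3\rho\operatorname{dist}(\varphi,\varphi').\tag{5}$$
This is trivial for $k=1$. For $k\ge2$, the local Lipschitz constant is
$$\frac{(\varphi+1/k)(k-1)(1-\varphi)^{k-2}}{(1-\varphi)^{k-1}+1/k}.$$
For $\varphi>1/2$, it is at most $k^22^{2-k}\le4.5$. For $\varphi\le1/2$, put $u=(k-1)\varphi$; it is then at most $2(u+1)\min\{1,ke^{-u}\}\le2(1+\log k)$. Both bounds are at most $3\rho$.

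### Proof of Lemma A.1

Let $v$ minimize (1). For an anchor $i$ and a subset $J$, let $S$ be the sum inside the logarithm. Put $\pi_0=1/(1+S)$ and $\pi_j=\mathbf 1[j\in J]\,w(Z_i,Y_j')e^{-v_j}/(1+S)$. Let $p_{ij}=\mathbb E_J\pi_j=-\partial_j\ell_i(v)$ and $\hat c_j=\sum_ip_{ij}$.

Optimality gives $\hat c_j\le\Lambda$, with equality if $v_j>0$. Since $\hat c_j\le e^{\rho-v_j}$, we have $v_j\le\rho$.

For each record, we define a minimization problem that omits it. Its value is at most $\Phi$, and we bound the decrease.

*Omitting anchor $i$.* Convexity gives, for every row and every $v'$,
$$\ell_i(v')\ge\ell_i(v)+\sum_jp_{ij}(v_j-v_j').\tag{6}$$
Sum (6) over the other rows and use $\hat c_j\le\Lambda$ and $\hat c_jv_j=\Lambda v_j$. The decrease is at most $\ell_i(v)+\sum_jp_{ij}v_j$. By (6), this is at most $\ell_i(0)\le\rho$. These bounds sum over $i$ to $\Phi$.

*Omitting pool caption $l$.* Set its weights to zero. We use Gibbs' inequality $\log\sum_j\alpha_j\ge\sum_jq_j\log(\alpha_j/q_j)$, where $q$ is obtained from $\pi$ by moving the mass $\pi_l$ to index $0$. The derivative of $u\log(1/u)$ is at least $-1$ on $(0,1]$. Hence the new loss of row $i$ at $v'$ is at least
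$$\ell_i(v)-\mathbb E_J\big[\pi_l(1+\log(1+S))\big]+\sum_{j\ne l}p_{ij}(v_j-v_j').$$
Summing over rows, the decrease is at most
$$\Lambda v_l+\sum_i\mathbb E_J\big[\pi_l(1+\log(1+S))\big]\le\Lambda(2\rho+1).$$
Since $\sum_{l\ge1}\pi_l\le\min\{1,\log(1+S)\}$, the left sides sum over $l$ to at most $2\Phi$.

Every decrease thus lies in $[0,3\Lambda\rho]$, which proves the sensitivity bound. The decreases sum to at most $3\Phi$, so Lemma C.2 applies to $\Phi/(3\Lambda\rho)$. ∎

### Proof of Lemma A.2

Taking the zero vector in (1) proves the upper bound.

For the lower bound, evaluate $\hat c_j$ at the vector $v_j=v(Y_j')$. Then $\hat c_j\le k$ and $\mathbb E[\hat c_j\mid Y_j']=c_v(Y_j')$. Apply (6) with $v'$ equal to the minimizer, which lies in $[0,\rho]^m$. This gives
$$\mathbb E\Phi^\to/m\ge\mathbb E\ell_1(v)+\mathbb E[c_v(Y)v(Y)]-\rho\,\mathbb E(\hat c_1-\Lambda)_+.$$
Calibration gives $\mathbb E[c_vv]\ge\mathbb Ev-\rho n^{-2}$. Also $\mathcal L_b^\to(s-v)\le\mathbb E\ell_1(v)+\mathbb Ev$, because $\log(1+e^uS)\le u+\log(1+S)$ for $u\ge0$. It remains to show that $\mathbb E(\hat c_1-\Lambda)_+\le3kn^{-2}$.

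Exceptional captions contribute at most $kn^{-2}$. Fix a nonexceptional $Y_1'=y$, and let $\hat\varphi$ be the empirical version of $\varphi$ on the other $m-1$ pool captions. Maclaurin's inequality gives
$$\hat c_1\le\frac km\sum_i\int(1-\hat\varphi(Z_i,\theta))^{k-1}d\omega_{Z_i,y}.$$

We have $m\ge Ck\rho^2\log n$. For each fixed $(z,\theta)$, Bernstein's inequality therefore gives $\operatorname{dist}(\hat\varphi,\varphi)\le1/(3\rho)$, except with probability $n^{-2}$. By (5) and Fubini's theorem,
$$\hat c_1\le e\Big(1+\frac km\sum_i\pi(Z_i,y)\Big)+\mathrm{Rem},\qquad\mathrm{Rem}\ge0,\quad\mathbb E\,\mathrm{Rem}\le kn^{-2}.$$
By Bernstein's inequality again, the bracket is at most $e(1+c_v(y))\le12e$, except with probability $n^{-2}$. Since $12e^2<\Lambda$ and $\hat c_1\le k$, the claim follows. ∎

### Proof of Lemma A.3

We privately shrink the domain to polynomial size and then apply PREM. Irreducibility is due to Ghazi et al. (2021). The pairing in Step 3 adapts the tournaments of Bun et al. (2020), and the accounting in Step 4 follows Gupta et al. (2010).

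**Step 1: irreducible classes.** Dimension means Littlestone dimension, and the empty class has dimension $-1$. Let $L=L(t)$ be as in Lemma C.3. Put $\kappa=\max\{t,2^L+1\}$ and $c=2^{\kappa L}$.

Call a nonempty class $V$ *irreducible* if every set of at most $\kappa$ points has a labeling whose restriction preserves the dimension of $V$. At a single point, at most one label preserves the dimension. Call that label $h_V(x)$. The function $h_V$ agrees with a member of $V$ on any $\kappa$ points.

A reducible class splits into at most $2^\kappa$ classes of smaller dimension. By induction, every class of dimension at most $L$ is a union of at most $c$ irreducible subclasses.

Identify $x\in\mathcal X$ with the function $q\mapsto q(x)$ on $\mathcal Q$. Transposition preserves ladders after reversing the indices, so $\mathcal X$ has dimension at most $L$.

Let $\bar{\mathcal X}\supset\mathcal X$ consist of the functions on $\mathcal Q$ that agree with a member of $\mathcal X$ on any $\kappa$ queries. Extend each $q$ to $\bar{\mathcal X}$ by evaluation. As $\kappa\ge t$, the extended class still has no ladder of length $t$, so its dimension is at most $L$. A *virtual query* is a function on $\bar{\mathcal X}$ that agrees with a member of $\mathcal Q$ on any $\kappa$ points.

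**Step 2: the public state.** We assign to every $x\in\mathcal X$ an irreducible *cell* $U\subset\mathcal X$ containing it. Its *proxy* is $\hat x=h_U\in\bar{\mathcal X}$. Initially the cells come from a fixed cover of $\mathcal X$ by at most $c$ irreducible classes. A virtual query $h$ *hits* $x$ if $h(x)\ne h(\hat x)$.

For a cell $U$, the set $U'=\{x\in U:h(x)\ne h(h_U)\}$ has smaller dimension than $U$. Otherwise, at most $2^L$ members of $U'$ witness the dimension of $U$. Some $q\in\mathcal Q$ agrees with $h$ on these members and on $h_U$. The label $1-h_U(q)$ at $q$ would then preserve the dimension of $U$, a contradiction.

When $h$ is published, cover each $U'$ by at most $c$ irreducible subclasses. Move each hit point into one that contains it, using fixed rules for all choices. Every $x\in\mathcal X$ is thus hit by at most $L$ published queries. After $T$ publications there are at most $c(1+cT)^L$ cells.

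**Step 3: candidates.** Let $c_0=c$ and $c_{j+1}=2cc_j^2$. Consider a set $S$ of $2^j$ records, $j\le L$, with a labeling of their points and proxies. Call it *good* if the queries consistent with the labeling form a union of at most $c_j$ irreducible classes $V$, each of dimension at most $L-j$.

Fix such a cover as a function of $j$ and the labeling. The *list* of $S$ consists of the functions $h_V$. They are virtual queries that agree with the labeling.

Let $\sigma(h)$ be the largest number of disjoint sets of records that are all hit by $h$, are good when labeled by $h$, and have $h$ in their lists. Adding a record $x$ raises $\sigma(h)$ by zero or one, and by zero unless $h$ hits $x$. At most $N_0=C_tn_0^{2^L}$ functions have $\sigma(h)>0$.

Let $\sigma^*=\max_h\sigma(h)$. We claim that
$$\text{every }q\in\mathcal Q\text{ hits at most }\sum_{j=0}^L2^jc_j\,\sigma^*\text{ records.}\tag{7}$$

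Take the records hit by $q$, and label them and their proxies by $q$. Singletons are good. Given disjoint good sets of size $2^j$, greedily pair sets whose lists are disjoint. Each list is nonempty, and each function lies in at most $\sigma^*$ lists. Hence at most $c_j\sigma^*$ sets remain unpaired.

For a pair, the consistent queries form a union of at most $c_j^2$ intersections $V\cap V'$, with $h_V\ne h_{V'}$. Split each intersection at a point where these two functions differ. One half has smaller dimension than $V$, and the other has smaller dimension than $V'$.

For $j<L$, Step 1 now shows that the union of the pair is good. For $j=L$ there can be no pair, since all the halves would be empty although $q$ is consistent. Counting unpaired records at each level proves (7).

**Step 4: the private loop.** Set
$$T=Ln_0+1,\qquad\delta'=\delta/6,\qquad W=5N_0T/\delta',\qquad\epsilon'=\frac{\epsilon}{C(L+\log(1/\delta'))}.$$
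In each round, choose "stop" with weight $W$, or publish $h$ with weight $\nu(h)=e^{\epsilon'\sigma(h)}-1$. Every publication hits a record, so the loop ends within $T$ rounds.

Compare a dataset $\mathcal D$ of size $n_0-1$ with $\mathcal D'=\mathcal D\cup\{x\}$, along the same history. The weights satisfy $0\le\nu'-\nu\le2\epsilon'(\nu+1)$, and they coincide unless $h$ hits $x$.

Under $\mathcal D'$, the probability of ever publishing an $h$ with $\nu(h)<1$ is at most $5N_0T/W=\delta'$. On other transcripts, at most $L$ selected weights differ, each by a factor at most $1+4\epsilon'$. The normalizing constants are no smaller under $\mathcal D'$. Hence the likelihood ratio of $\mathcal D'$ to $\mathcal D$ is at most $e^{4L\epsilon'}$.

In the other direction, let $p_i$ be the conditional probability under $\mathcal D$ that round $i$ hits $x$. Comparing normalizing constants bounds the likelihood ratio by
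$$\exp\Big(2\epsilon'\sum_i(p_i+N_0/W)\Big).$$
The process $\exp\sum_i(p_i/2-\mathbf 1[\text{round }i\text{ hits }x])$ is a supermartingale under $\mathcal D$, and there are at most $L$ hits. So $\sum_ip_i\le2L+2\log(1/\delta')$, except with probability $\delta'$.

The loop is therefore $(\epsilon/4,\delta')$-DP for adding or removing a record, and $(\epsilon/2,\delta/2)$-DP for replacing one.

**Step 5: accuracy.** With probability $1-\beta/2$, the loop does not stop while some weight exceeds $2WT/\beta$. By (7), every $q$ then satisfies $q(x_i)=q(\hat x_i)$ for all but $C_t\log^2(n_0/(\beta\delta))/\epsilon$ records.

The possible proxies form a public set of size at most $c(1+cT)^L$. By Sauer's lemma, $\mathcal Q$ has at most $(2n_0)^{C_t}$ restrictions to this set. Apply Lemma C.1 to $\hat x_1,\dots,\hat x_{n_0}$, with parameters $(\epsilon/2,\delta/2,\beta/2)$. ∎

### Proof of Lemma A.4

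**Step 1: a score with few values.** For an $R$-score, let $\tilde s=s$. It takes at most $2^p$ values.

Each relation $\mathbf 1[\tilde s=\alpha]$ has ladders of length at most $C_*$. To see this, take a long ladder and color each $i<j$ by the head outputs on $(x_i,y_j)$ and on $(x_j,y_i)$. On a large monochromatic set, the two output vectors differ in some head. Interleaving rows and columns, and reversing their order if needed, gives a long ladder for $R$.

For a cosine score, use $r=\lceil C\rho^2\log(n/\beta)\rceil$ random hyperplanes (Charikar, 2002). Each separates two unit vectors with probability equal to their angle divided by $\pi$. Let $\tilde s=\tau^{-1}\cos(\pi\alpha)$, where $\alpha$ is the fraction of hyperplanes separating $f(x)$ and $g(y)$. This score takes at most $r+1$ values and depends on $r$ bits of each input.

By Hoeffding's inequality, a fixed pair has $|\tilde s-s|>1/10$ with probability at most $\beta/(8n^4)$. Given the hyperplanes, let $\chi(y)$ be the probability that this happens for one of the $b$ scores in (2). Two applications of Markov's inequality show that, with probability $1-\beta/2$,
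$$\Pr_Y[k\chi(Y)>1/4]\le n^{-2}.\tag{8}$$
For $R$-scores, put $\chi=0$. Until Step 5, loads are computed with $\tilde s$.

**Step 2: a counting primitive.** Fix a public set $A$ of records, a value $\alpha$, and $k'\ge1$. We can privately estimate $\Pr[Z\in A,\ \tilde s(x,Y)=\alpha]$ for all $x$ at once, with
$$|\text{estimate}-\text{truth}|\le\zeta(\text{truth}+1/k').\tag{9}$$
This uses $k'C_*(\rho\zeta^{-1}\log(n/(\beta\delta)))^C/\epsilon$ fresh records and fails with probability at most $\beta/n$.

Indeed, send records outside $A$ to a symbol on which all queries vanish. Apply Lemma A.3 for $R$-scores, or Lemma C.1 to the $r$-bit sketches. Lemma C.6 passes from empirical frequencies to probabilities. The same holds for $\Pr[Z\in A,\ \tilde s(X,y)=\alpha]$, for all $y$ at once.

**Step 3: a contraction.** Let $\Theta v=v+\log(1+c_v)$. By (2), $e^{v(y)}c_v(y)$ is nondecreasing in the function $v$, and $c_{v+u}\le c_v$ for constants $u\ge0$. So $\Theta$ is monotone and $\Theta(v+u)\le\Theta v+u$. It is therefore nonexpansive in the supremum norm, and
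$$\mathcal Tv=\frac\rho{1+\rho}\,(\Theta v-\log3)_+$$
is a contraction on bounded functions.

Let $v^*$ be its fixed point. Where $v^*=0$, we have $c_{v^*}\le2$. Where $v^*>0$, we have $1+c_{v^*}=3e^{v^*/\rho}$. Since $c_v\le e^{\rho-v}$, it follows that
$$0\le v^*\le\rho,\qquad c_{v^*}\le3e-1,\qquad c_{v^*}\ge2\ \text{ where }v^*>0.\tag{10}$$

**Step 4: private iteration.** Put $\eta=1/(40(1+\rho))$ and $\zeta=\eta/(8\rho)$. Suppose the current public bias $v$ takes values in $\eta\mathbb Z\cap[0,\rho]$. We estimate $\Theta v$ in two stages. In each, $k'$ is $k$ times the number of terms being combined.

First, for $z=(x,y)$, the number $\varphi(z,\theta)$ is a combination of the probabilities $\Pr[v(Y)=u,\ \tilde s(x,Y)=\alpha]$, with known coefficients in $[0,1]$. By (9), we obtain $\hat\varphi\in[0,1]$ with $\operatorname{dist}(\hat\varphi,\varphi)\le2\zeta$ everywhere. Substituting into (4) and using (5) gives $\hat\pi$ with $\operatorname{dist}(\hat\pi,\pi)\le6\rho\zeta$.

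Second, $\hat\pi(z,y')$ depends on $y'$ only through $\alpha=\tilde s(x,y')$ and $u=v(y')$. For each $(\alpha,u)$, round this public function of $z$ down to the grid $\{(e^{i\zeta}-1)/k:i\ge0\}$. This costs $\zeta$ in $\operatorname{dist}$ and leaves at most $1+\rho/\zeta$ level sets. Applying (9) to these sets estimates the mean over $Z$, for every $y'$, at a further cost of $2\zeta$.

The total error in $\Theta v$ is at most $(6\rho+3)\zeta\le\eta$. Use this estimate in $\mathcal T$, truncate to $[0,\rho]$, and round down to $\eta\mathbb Z$.

Start from zero and perform $T=\lceil(1+\rho)\log(20\rho)\rceil$ iterations. Then
$$\|v_T-v^*\|_\infty\le\Big(\frac\rho{1+\rho}\Big)^T\rho+2\eta(1+\rho)\le\frac1{10}.$$
The number of calls to (9), and the ratio $k'/k$, are polynomial in $\rho$ and in the number of values of $\tilde s$. By Assumption 4.1, $m$ records suffice. The calls use disjoint records, so the procedure is $(\epsilon,\delta)$-DP. They all succeed with probability at least $1-\beta/2$.

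**Step 5: the output.** Return $v=(v_T-1/10)_+$, so that $v^*-1/5\le v\le v^*$. Passing from $v^*$ to $v$ changes each softmax weight by a factor within $e^{\pm1/5}$. So does passing from $\tilde s$ to $s$, outside the event defining $\chi$.

By (8) and (10), outside a set of probability $n^{-2}$, the load under $s$ is at most $(3e-1)e^{2/5}+1/4<11$. Where $v>0$, it is also at least $2e^{-2/5}-1/4>1$. ∎

## C Auxiliary Results

**Lemma C.1** (PREM; Ghazi et al., 2025, Theorem 3.1). Let $\mathcal F$ be a family of Boolean queries on a finite domain $\mathcal X$, and let $\epsilon\le1$ and $\zeta<1/2$. An $(\epsilon,\delta)$-DP algorithm on $n_0$ records estimates all counts, with probability $1-\beta$, within a factor $1\pm\zeta$ and additive error
$$\widetilde O\Big(\frac{(\log n_0\log(1/\delta))^{3/2}\sqrt{\log|\mathcal X|}\,\log(|\mathcal F|/\beta)}{\zeta\epsilon}\Big).$$
Here $\widetilde O$ hides powers of the logarithm of its argument.

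**Lemma C.2** (McDiarmid and Reed, 2006). Let $G\ge0$ be a function of independent variables, and let $G_i$ not depend on the $i$-th variable. If $0\le G-G_i\le1$ and $\sum_i(G-G_i)\le3G$, then
$$\Pr[|G-\mathbb EG|\ge u]\le2\exp\big(-u^2/(6\,\mathbb EG+6u)\big).$$

**Lemma C.3** (Shelah and Hodges; see Alon et al., 2019). The Littlestone dimension of a class is the largest depth of a complete binary tree of points in which every root-to-leaf labeling is realized by a member. A class with no ladder of length $t$ has dimension at most a number $L(t)$. Conversely, finite dimension bounds the length of ladders.

**Lemma C.4** (Ding et al., 1996). For every $t$, a Boolean matrix with sufficiently many distinct rows contains, after permuting rows and columns, a $t\times t$ identity matrix, its complement, or a ladder of length $t$.

**Lemma C.5** (McSherry and Talwar, 2007). Suppose each $G(s)$, $s\in\mathcal H$, has sensitivity $\Delta$. Sampling $s$ with probability proportional to $e^{-\epsilon G(s)/(2\Delta)}$ is $\epsilon$-DP. With probability $1-\beta$, it gives $G(s)\le\min G+2\Delta\log(|\mathcal H|/\beta)/\epsilon$.

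**Lemma C.6** (Vapnik and Chervonenkis, relative deviations). Consider a class of VC dimension at most $L$, an i.i.d. sample of size $n_0\ge2$, and $\zeta\le1$. With probability $1-\beta$, every event in the class, of probability $q$, has empirical frequency within
$$\zeta q+\frac{C\,(L\log n_0+\log(2/\beta))}{\zeta^2n_0}$$
of $q$.
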